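\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Error Feedback in Zeroth-Order Distributed Online Optimization:
Short Proof, Rates, and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the convergence theorem of Kaya, Sahin, and Hashemi for
FED-EF-ZO-SGD, a federated method for time-varying nonconvex losses in which the
agents observe only function values and send compressed messages with error
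feedback. We give a short, self-contained proof under the same assumptions. It
uses no smoothed loss, no unrolled recursion, and no weighted Lyapunov function.
In a mean-square norm over the whole run, the compression error is bounded by one
triangle inequality. One completed square then handles this error together with
the finite-difference bias. Our bound is at most half of the one that the original
argument yields, and it allows larger step sizes. The inequality printed in the
original paper omits a step-size condition, a bias term, and a dependence on the
number of agents. We show that it is false without qualification, and we prove it
exactly as printed beyond an explicit horizon.
\end{abstract}

\section{Introduction}\label{sec:intro}
In federated learning (FL), a server minimizes the average of losses held by many
agents. When the links to the server are slow, the agents compress what they send.
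The error feedback (EF) mechanism \cite{seide,karimireddy} stores the part of each
message that compression discards and adds it to the next message.

Two more difficulties arise in sensing problems. The losses may change while the
algorithm runs, which makes the problem an online one. The agents may also be able
to measure a loss but not its gradient, which is the zeroth-order (ZO) setting. A
team of robots that follows moving targets from distance readings faces all of
these at once.

Kaya, Sahin, and Hashemi \cite{ksh} proposed FED-EF-ZO-SGD for this situation,
along with its single-agent version EF-ZO-SGD. Their main theorem
\cite[Theorem~2]{ksh} bounds the average squared gradient norm after $T$ steps.
For bounded total drift, its dominant term has order $T^{-1/2}$ and contains
neither the compression ratio nor the number of agents. Their proof follows a
virtual sequence of iterates on Gaussian smoothings of the losses, unrolls a
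recursion for the compression error, and then transfers the result back to the
true losses.

\subsection{Contribution}
We address the following question:

\textit{Can this guarantee be proved directly on the true losses, with no
step-by-step estimate of the compression error and no loss in generality or in the
constants?}

We show that it can. The proof consists of one lemma on the ZO estimator and three
short steps: \textbf{i)} the estimators are bounded by the gradients,
\textbf{ii)} the compression errors are bounded by the estimators, and
\textbf{iii)} the gradients are bounded by the total decrease of the loss plus
small multiples of the other two quantities. Beyond basic facts about norms and
expectations, it needs only Taylor's inequality and two moments of the chi-squared
distribution.

The statement itself needs care, because \cite[Theorem~2]{ksh} is false for
unrestricted $T$ (Section~\ref{sec:examples}). We prove it in two forms.
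Theorem~\ref{thm:general} implies the bound that the argument of \cite{ksh}
supports, for every step size that this argument allows. Theorem~\ref{thm:tuned}
gives the printed inequality, with its printed parameters and constants, once $T$
passes an explicit threshold.

\subsection{Related Work}
\textbf{Error feedback.} The virtual sequence that we use is standard. It comes
from perturbed iterate analysis \cite{mania} and was applied to EF in
\cite{memory,karimireddy}. Reference \cite{framework} removes the bounded gradient
assumption and controls the error by unrolling its recursion. Reference
\cite{stich} treats heterogeneous agents and replaces the unrolling by a Lyapunov
function. Together with \cite{ksh}, these are the analyses closest to ours. The
last two have a finer dependence on the compression ratio in the lower-order noise
term than \cite{ksh} does, a refinement that we do not pursue. Reference
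\cite{tight} gives tight Lyapunov analyses for strongly convex problems.

\textbf{Zeroth-order optimization.} The analysis through Gaussian smoothing is
developed in \cite{ns,gl}. Our Lemma~\ref{lem:zo} is a variant of estimates of
Nesterov and Spokoiny \cite{ns} and uses their Taylor expansion of the estimator.
A sharper bias bound than the one we need appears in \cite{berahas}. The view of
the estimator as a biased gradient of the true loss is taken from Ajalloeian and
Stich \cite{biased}, who analyze it without EF. The gain from averaging independent
ZO estimators is also known. It gives linear speedup for other distributed
algorithms in \cite{yi,wang}.

\textbf{Online optimization.} Recent work treats compressed communication with
convex losses \cite{yang} and direct search with drifting nonconvex losses
\cite{robert}. These papers study different algorithms.

\textbf{Small-gain arguments.} Bounding the norms of whole sequences by one another
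around a cycle is the small-gain method of control theory. Nedi\'c, Olshevsky, and
Shi \cite{nos} used it, with weighted supremum norms, to prove linear convergence
of gradient tracking. We borrow the idea and apply it with a mean-square norm.

\subsection{Novelty w.r.t.\ Existing Works}
The simplest route to the theorem that we know of combines the smoothing estimates
of \cite{ns} with an EF analysis such as \cite{framework} or \cite{stich}. Our
proof removes a layer from each half.

On the EF side, the usual argument squares the error recursion with a weighted
Young inequality and tunes the weight. It then either exchanges a geometric double
sum or finds a second weight for a Lyapunov function. The single line
\eqref{eq:error} replaces all of this.

On the ZO side, \cite{ksh} quotes five lemmas: the smoothness, gradient formula,
value error, and gradient error of the smoothed loss, and the second moment of the
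estimator. We never define a smoothed loss, and we prove our one lemma in full.
The identity \eqref{eq:square} absorbs the bias in the same step as the
compression error.

There is also no separate single-agent proof. Finally, we justify the claim of
\cite{ksh} that the dominant term involves the dimension $d$ of one agent. With
$N$ agents, the argument given there supports only the total dimension $Nd$.

Section~\ref{sec:prelim} fixes the setting and recalls the result of \cite{ksh}.
Section~\ref{sec:analysis} states our two theorems with sketches of their proofs.
Section~\ref{sec:examples} gives the counterexamples, and
Section~\ref{sec:conclusion} concludes. The Appendix contains the full proofs.

\section{Preliminaries and Background}\label{sec:prelim}
There are $N$ agents and a decision variable $x\in\R^n$. In \cite{ksh}, $x$ lists
the positions of the agents in $\R^d$, so that $n=Nd$. At time $t$, agent $i$ draws
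a sample $z^i_t$ and can evaluate $\tilde\ell^i_t(x):=\ell^i_t(x,z^i_t)$. A bar on
a quantity indexed by $i$ denotes its average over the agents.

FED-EF-ZO-SGD \cite[Algorithm~2]{ksh} has a step size $\eta>0$ and a
finite-difference parameter $\mu>0$. It starts from a fixed $x_1$ and from
$e^i_1=0$. At time $t$, each agent draws $u^i_t\sim\mathcal N(0,I_n)$, and the
updates are
\begin{equation}\label{eq:alg}
\begin{aligned}
g^i_t&=\frac{\tilde\ell^i_t(x_t+\mu u^i_t)-\tilde\ell^i_t(x_t)}{\mu}\,u^i_t,
&\qquad p^i_t&=g^i_t+e^i_t,\\
e^i_{t+1}&=p^i_t-\cC(p^i_t),
& x_{t+1}&=x_t-\frac{\eta}{N}\sum_{i=1}^N\cC(p^i_t).
\end{aligned}
\end{equation}
EF-ZO-SGD is the case $N=1$. The samples of each round are independent of the past
but may be correlated across agents. The directions $u^i_t$ are independent of one
another, of these samples, and of the past. The compressor $\cC$ uses fresh
randomness. We follow the pseudocode and the proof in \cite{ksh}, in which the
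directions have full dimension. The accompanying text there also describes masking
some of their coordinates.

The assumptions are those of \cite{ksh}. Each holds for all $i$, $t$, and
$x\in\R^n$.

\begin{assumption}[Unbiased oracle]\label{as:oracle}
$\E_z[\tilde\ell^i_t(x)]=\ell^i_t(x)$.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:noise}
$\E_z\nm{\nabla\tilde\ell^i_t(x)}^2\le\sigma^2+M\nm{\nabla\ell^i_t(x)}^2$, where
$\sigma,M>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient of $\tilde\ell^i_t$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

A function $F$ with $L$-Lipschitz gradient satisfies Taylor's inequality
\begin{equation}\label{eq:taylor}
|F(x+v)-F(x)-\ip{\nabla F(x)}{v}|\le\tfrac L2\nm{v}^2 .
\end{equation}
Taking expectations in \eqref{eq:taylor} shows that
$\nabla\ell^i_t=\E_z\nabla\tilde\ell^i_t$. Hence $\nabla\ell^i_t$ and
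$\nabla\bar\ell_t$ are $L$-Lipschitz too.

\begin{assumption}[Drift]\label{as:drift}
$|\ell^i_{t+1}(x)-\ell^i_t(x)|\le\omega^i_t$. We put $\omega_t=\max_i\omega^i_t$.
\end{assumption}

\begin{assumption}[Contractive compression]\label{as:comp}
$\E_{\cC}\nm{\cC(x)-x}^2\le(1-\delta)\nm{x}^2$, where $0<\delta\le1$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:het}
$\nm{\nabla\ell^i_t(x)}^2\le Z^2+Q\nm{\nabla\bar\ell_t(x)}^2$, where $Z\ge0$ and
$Q>0$.
\end{assumption}

For one agent, Assumption~\ref{as:het} always holds with $Z=0$ and $Q=1$. The
quantity to be bounded is
\[
G^2=\frac1T\sum_{t=1}^T\E\nm{\nabla\bar\ell_t(x_t)}^2,
\]
where $\E$ is over all the randomness. A run is \emph{$\xi$-accurate} if
$G^2\le\xi$. We write
\[
\Delta=\bar\ell_1(x_1)-\inf_x\bar\ell_{T+1}(x),\qquad
\bar\omega=\sum_{t=1}^T\omega_t,\qquad D=\Delta+\bar\omega,\qquad
V=\sigma^2+MZ^2,
\]
and take $\Delta$ to be finite. Thus we read the point $x^*_{T+1}$ of \cite{ksh} as
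a minimizer of $\bar\ell_{T+1}$, which is how it is used there.
Assumption~\ref{as:drift} gives $D\ge0$.

\medskip
\textbf{The printed statement.} Let $n=Nd$ and
\begin{equation}\label{eq:params}
\eta=\frac1{\sigma\sqrt{(d+4)MQTL}},\qquad \mu=\frac1{(d+4)\sqrt T},
\end{equation}
and define
\[
A_0=\frac{4V\sqrt{(d+4)L}}{\sigma\sqrt{MQ}},\qquad A_1=4\sigma\sqrt{(d+4)MQL}.
\]
With its nine terms grouped, the inequality of \cite[Theorem~2]{ksh} is
\begin{equation}\label{eq:printed}
\begin{split}
G^2\le{}&\frac{2(A_0+A_1D)}{\sqrt T}+\frac{32LV}{\delta^2\sigma^2MQT}
+\frac{8L^{3/2}d\sigma\sqrt{MQ}}{(d+4)^{3/2}T^{3/2}}\\
&+\frac{2L^{5/2}(d+6)^3}{\sigma\sqrt{MQ}\,(d+4)^{3/2}T^{3/2}}
+\frac{8L^3(d+6)^3}{\sigma^2MQ(d+4)^3T^2}.
\end{split}
\end{equation}

\textbf{The statement that the original argument supports.} The proof in
\cite{ksh} restricts the step size, although the theorem does not. It also loses a
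bias term in a rearrangement, and it applies Gaussian estimates for $\R^d$ to
directions in $\R^n$. With these points repaired, and before \eqref{eq:params} is
substituted, it shows that if
\begin{equation}\label{eq:oldstep}
L\eta\le\min\Big\{\frac14,\ \frac{\delta^2}{16MQ(n+4)}\Big\},
\end{equation}
then, with $\theta=L\eta+4L^2\eta^2/\delta^2$,
\begin{equation}\label{eq:oldbound}
G^2\le\frac{8(D+\mu^2Ln)}{\eta T}
+\theta\big[8(n+4)V+2\mu^2L^2(n+6)^3\big]+\mu^2L^2(n+3)^3 .
\end{equation}
We use \eqref{eq:printed} and \eqref{eq:oldbound} only as targets.

\section{Proposed Analysis}\label{sec:analysis}
We treat the multi-agent algorithm first and then read off the single-agent case.

\subsection{FED-EF-ZO-SGD}
The first theorem allows any $n$, $N$, $T$, and $\mu$.

\begin{theorem}\label{thm:general}
Under Assumptions \ref{as:oracle}--\ref{as:het}, let
\[
\beta=\frac{\mu L(n+2)}2,\qquad
\kappa=2\Big(1+\frac{n+2}N\Big)L\eta+\frac{8(n+2)L^2\eta^2}{\delta^2}.
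\]
If $MQ\kappa\le\frac12$, then the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
G^2\le\frac{4D}{\eta T}+2\kappa V+2(1+\kappa)\beta^2 .
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
Let $\rms{\cdot}$ be the root mean square over time, agents, and randomness, and
let $W=V+\beta^2+MQG^2$. Taylor's inequality bounds $\rms{g}^2$ and
$\rms{\bar g}^2$ by multiples of $W$. The triangle inequality gives
$\rms{e}\le2\rms{g}/\delta$. Descent of the true loss along $x_t-\eta\bar e_t$ then
gives $G^2\le2D/(\eta T)+\beta^2+\kappa W$, which we solve for $G^2$. See
Section~\ref{sec:proof1} for the details.
\end{proof}

Theorem~\ref{thm:general} contains \eqref{eq:oldbound}. Indeed,
$\kappa\le2(n+3)\theta$ always holds. Under \eqref{eq:oldstep} we have
$\theta\le2L\eta/\delta^2\le1/(8MQ(n+4))$, so $MQ\kappa\le\frac14$. Then
\eqref{eq:main} gives
\[
G^2\le\frac{4D}{\eta T}
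+\theta\big[4(n+3)V+\mu^2L^2(n+3)(n+2)^2\big]+\tfrac12\mu^2L^2(n+2)^2 ,
\]
and each term is at most half of its counterpart in \eqref{eq:oldbound}.

The second theorem specializes to the parameters prescribed in \cite{ksh}.

\begin{theorem}\label{thm:tuned}
Under Assumptions \ref{as:oracle}--\ref{as:het}, let $n=Nd$, choose $\eta$ and
$\mu$ by \eqref{eq:params}, and put
\[
T_0=\frac{32L}{\sigma^2}\max\Big\{2(d+4)MQ,\ \frac N{\delta^2}\Big\},\qquad
B=\frac{16NLV}{\delta^2\sigma^2MQ}+\frac{N^2L^2}2\Big(1+\frac1{2MQ}\Big).
\]
\begin{enumerate}
\item[(a)] If $T\ge T_0$, then
\begin{equation}\label{eq:rate}
G^2\le\frac{A_0+A_1D}{\sqrt T}+\frac BT .
\end{equation}
\item[(b)] If $T\ge\max\{T_0,(B/A_0)^2\}$, then \eqref{eq:printed} holds, even with
only its first term on the right.
\item[(c)] If $MQ\ge1$ and \eqref{eq:oldstep} holds, then \eqref{eq:rate} holds
with $N^2L^2$ in place of $B$.
\end{enumerate}
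\end{theorem}

\begin{proof}[Sketch of proof]
Substitute \eqref{eq:params} into \eqref{eq:main} and use $1+(n+2)/N\le d+3$.
Section~\ref{sec:proof2} carries out the arithmetic.
\end{proof}

By (a), the run is $\xi$-accurate when
$T\ge\max\{T_0,\,4(A_0+A_1D)^2/\xi^2,\,2B/\xi\}$. Treating $\Delta$ and
$\bar\omega$ as given, as \cite{ksh} does, we obtain the complexity
\[
T=\cO\left(\frac{dL}{\xi^2}\Big[\sigma^2MQ(\Delta^2+\bar\omega^2)
+\frac{\sigma^2}{MQ}+\frac{MZ^4}{\sigma^2Q}\Big]+\frac B\xi+T_0\right).
\]
This is the complexity conclusion of \cite[Theorem~2]{ksh}, with the problem
constants that are suppressed there written out. Neither $\delta$ nor $N$ appears
in the dominant term.

\subsection{EF-ZO-SGD}
Take $N=Q=1$, $Z=0$, and $n=d$. The bound of \cite[Theorem~1]{ksh} comes from
substituting \eqref{eq:params} into \eqref{eq:oldbound}, so under
\eqref{eq:oldstep} it is covered by Theorem~\ref{thm:general}, up to two slips in
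the printed substitution. Its third term has $(d+6)^{3/2}$ for $(d+6)^3$, and its
sixth has an extra factor $\sigma^{-2}$. For $M\ge1$ these slips are harmless. The
printed bound exceeds $2(A_0+A_1D)/\sqrt T+L^2/T$, so Theorem~\ref{thm:tuned}(c)
proves it as it stands.

The single-agent complexity in \cite{ksh} is linear in $D$, whereas the bound for
the step size \eqref{eq:params} leads to $D^2$. A different choice gives the linear
dependence. Let $K=M+\sigma^2/\xi$, choose $\eta$ so that $\kappa=1/(8K)$, and
choose $\mu$ so that $2(1+\kappa)\beta^2\le\xi/4$. Then \eqref{eq:main} gives
$G^2\le4D/(\eta T)+\xi/2$. One of the two terms of $\kappa$ is at least $1/(16K)$,
so $1/(L\eta)=\cO(dK+\sqrt{dK}/\delta)=\cO(dK+\delta^{-2})$. It therefore suffices
to take
\[
T=\cO\left(\frac{d\sigma^2LD}{\xi^2}+\frac{(dM+\delta^{-2})LD}{\xi}\right).
\]

\section{Counterexamples}\label{sec:examples}
We now show that each of the three omissions in \eqref{eq:printed} matters. Nothing
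in this section is used in the proofs of the theorems.

Take $d=M=Q=\delta=1$ and $Z=\sigma$. Give all agents the same deterministic,
time-invariant, $L$-smooth loss $\ell$, minimized at $x_1=0$. The assumptions then
hold for every $\sigma>0$, with $D=0$. The parameters \eqref{eq:params} are
$\eta=1/(\sigma\sqrt{5TL})$ and $\mu=1/(5\sqrt T)$. The right side of
\eqref{eq:printed} is at most an absolute constant times
\begin{equation}\label{eq:rhs}
\sigma\sqrt{\frac LT}+\frac LT+\frac{\sigma L^{3/2}}{T^{3/2}}
+\frac{L^{5/2}}{\sigma T^{3/2}}+\frac{L^3}{\sigma^2T^2}.
\end{equation}

\subsection{Step Size and Number of Agents}
Let $\ell(x)=\frac12\nm{x}^2$ on $\R^N$, so that $L=1$. The estimator at $x$ is
$\ip{x}{u}u+\frac\mu2\nm{u}^2u$, and its mean is $x$. The Gaussian moments
\eqref{eq:moments} give
\[
\E\nm{x_{t+1}}^2=\Big[(1-\eta)^2+\eta^2\,\frac{N+1}N\Big]\E\nm{x_t}^2
+\frac{\eta^2\mu^2}4(N+2)(N+4).
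\]
First take $N=1$ and $\sigma=(5T)^{-1/2}$. Then $\eta=1$ and the bracket equals
$2$, so $G^2$ grows exponentially in $T$, while \eqref{eq:rhs} is $\cO(1/T)$. A
step-size condition is therefore needed.

Next fix $\sigma$ and any $T\ge2$, and let $N\to\infty$. Then
$G^2\ge\E\nm{x_2}^2/T\to\infty$, while \eqref{eq:rhs} is constant. Hence $N$ must
enter either the bound or the threshold on $T$.

\subsection{Finite-Difference Bias}
Let $N=1$ and $\ell(x)=\frac L4(x^2+\max\{x,0\}^2)$, with $L=T\ge1280$ and
$\sigma=\sqrt T$. Then $L\eta=(5T)^{-1/2}$ satisfies \eqref{eq:oldstep}, and
\eqref{eq:rhs} is $\cO(\sqrt T)$.

By Gaussian integration by parts, the estimator at $x$ has mean
$m(x)=\E\,\ell'(x+\mu u)$. This function is $L$-Lipschitz, and
$m(0)=L\mu/(2\sqrt{2\pi})=\sqrt T/(10\sqrt{2\pi})$. With
$X=\frac1T\sum_{t=1}^T\E|x_t|$, we have for $t\le T$
\[
\E|x_t|\ge-\E x_t=\eta\sum_{s<t}\E\,m(x_s)\ge\eta(t-1)m(0)-\eta LTX .
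\]
Averaging over $t$ gives $(1+\eta LT)X\ge\eta Tm(0)/4$. Since $\eta LT\ge1$, it
follows that $X\ge m(0)/(8L)$. Finally $|\ell'(x)|\ge L|x|/2$, so
$G\ge LX/2\ge m(0)/16$. Thus $G^2$ is at least a constant times $T$, and for large
$T$ this family violates \eqref{eq:printed}, even with one agent and under
\eqref{eq:oldstep}.

\section{Conclusion}\label{sec:conclusion}
We proved the convergence guarantee for FED-EF-ZO-SGD by comparing the mean-square
sizes of the gradients, the ZO estimators, and the compression errors over a whole
run. The argument works on the true losses, covers one agent and many agents at
once, and improves the constants of \cite{ksh}. It uses the Gaussian estimator only
through the two bounds of Lemma~\ref{lem:zo}, so it applies to any estimator that
satisfies them. We have not determined the best dependence of the lower-order term
on $N$ and $\delta$.

\section{Appendix. Proofs}

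\subsection{Lemma}
For $u\sim\mathcal N(0,I_n)$ and $h\in\R^n$,
\begin{equation}\label{eq:moments}
\E\nm{u}^4=n(n+2),\quad \E\nm{u}^6=n(n+2)(n+4),\quad
\E\big[\ip{h}{u}^2\nm{u}^2\big]=(n+2)\nm{h}^2 .
\end{equation}
The first two are chi-squared moments. The third expectation equals
$\nm{h}^2\,\E\nm{u}^4/n$ by rotation invariance.

\begin{lemma}\label{lem:zo}
Let $F:\R^n\to\R$ have $L$-Lipschitz gradient. Put $h=\nabla F(x)$ and
$g=\mu^{-1}(F(x+\mu u)-F(x))\,u$, where $u\sim\mathcal N(0,I_n)$. Then, with
$\beta=\mu L(n+2)/2$,
\[
\nm{\E g-h}\le\beta,\qquad \E\nm{g}^2\le2(n+2)\big(\nm{h}^2+\beta^2\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $g=(\ip{h}{u}+\rho)u$ with $|\rho|\le\frac{\mu L}2\nm{u}^2$.
By \eqref{eq:moments} and $n(n+4)\le(n+2)^2$, we have $\E\rho^2\le\beta^2$ and
$\E[\rho^2\nm{u}^2]\le(n+2)\beta^2$. For every unit vector $v$, Cauchy--Schwarz
gives $\ip{\E g-h}{v}=\E[\rho\ip{u}{v}]\le\beta$, which is the first claim. The
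second follows by taking expectations in
$\nm{g}^2\le2\ip{h}{u}^2\nm{u}^2+2\rho^2\nm{u}^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:proof1}
\begin{proof}
For a family $v=(v^i_t)$ of random vectors, define the $L^2$ norm
\[
\rms{v}=\Big(\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\E\nm{v^i_t}^2\Big)^{1/2}.
\]
We regard $\bar v$ as a family that is constant in $i$, so $\rms{\bar v}\le\rms{v}$
by convexity. Gradients grow at most linearly, so Lemma~\ref{lem:zo},
Assumptions~\ref{as:noise} and~\ref{as:comp}, and induction on $t$ show that all
vectors in \eqref{eq:alg} are square integrable. Every expectation below is
therefore finite. Put $W=V+\beta^2+MQG^2$.

\medskip
\textbf{Step I: the estimators.} Let $h^i_t=\nabla\tilde\ell^i_t(x_t)$.
Assumptions~\ref{as:noise} and~\ref{as:het} give $\rms{h}^2+\beta^2\le W$. Let
$\E_u$ denote expectation given the past and the samples of round $t$. Under
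$\E_u$ the estimators $g^1_t,\dots,g^N_t$ are independent, so their variances add:
\[
\E_u\nm{\bar g_t}^2\le\frac1N\sum_{i=1}^N\nm{\E_ug^i_t}^2
+\frac1{N^2}\sum_{i=1}^N\E_u\nm{g^i_t}^2 .
\]
Lemma~\ref{lem:zo} bounds $\nm{\E_ug^i_t}^2$ by $2(\nm{h^i_t}^2+\beta^2)$, and
$\E_u\nm{g^i_t}^2$ by $n+2$ times the same quantity. Hence
\begin{equation}\label{eq:est}
\rms{g}^2\le2(n+2)W,\qquad \rms{\bar g}^2\le2\Big(1+\frac{n+2}N\Big)W .
\end{equation}

\textbf{Step II: the compression errors.} Assumption~\ref{as:comp} gives
$\E\nm{e^i_{t+1}}^2\le(1-\delta)\E\nm{e^i_t+g^i_t}^2$. Sum this over $i$ and $t$.
Since $e^i_1=0$,
\begin{equation}\label{eq:error}
\rms{e}\le\sqrt{1-\delta}\,\rms{e+g}\le\Big(1-\frac\delta2\Big)\rms{e}+\rms{g},
\qquad\text{so}\qquad \rms{e}\le\frac2\delta\rms{g}.
\end{equation}

\textbf{Step III: the gradients.} By \eqref{eq:alg}, the points
$y_t=x_t-\eta\bar e_t$ satisfy $y_1=x_1$ and $y_{t+1}=y_t-\eta\bar g_t$. Let $\E_t$
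denote expectation given everything before round $t$, and write
\[
\nabla\bar\ell_t(x_t)=a,\qquad \nabla\bar\ell_t(y_t)=a+b,\qquad
\E_t\bar g_t=a+c .
\]
Then $\nm{b}\le L\eta\nm{\bar e_t}$ by smoothness. Also $\nm{c}\le\beta$ by
Lemma~\ref{lem:zo}, because $\E_t\bar h_t=a$. Completing a square,
\begin{equation}\label{eq:square}
2\ip{a+b}{a+c}=\nm{a}^2+\nm{a+b+c}^2-\nm{b}^2-\nm{c}^2
\ge\nm{a}^2-L^2\eta^2\nm{\bar e_t}^2-\beta^2 .
\end{equation}
Assumption~\ref{as:drift} and \eqref{eq:taylor} give
\[
\E_t\,\bar\ell_{t+1}(y_{t+1})\le\bar\ell_t(y_t)+\omega_t-\eta\ip{a+b}{a+c}
+\frac{L\eta^2}2\,\E_t\nm{\bar g_t}^2 .
\]
Insert \eqref{eq:square}, take expectations, sum over $t$, and multiply by
$2/(\eta T)$. The losses telescope to at most $\Delta$, and we get
\[
G^2\le\frac{2D}{\eta T}+\beta^2+L\eta\rms{\bar g}^2+L^2\eta^2\rms{e}^2
\le\frac{2D}{\eta T}+\beta^2+\kappa W,
\]
where the last step uses \eqref{eq:est} and \eqref{eq:error}. Since
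$MQ\kappa\le\frac12$, we have $\kappa W\le\kappa(V+\beta^2)+\frac12G^2$, and
\eqref{eq:main} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tuned}}\label{sec:proof2}
\begin{proof}
Since $n=Nd$, we have $1+(n+2)/N\le d+3$ and $n+2\le N(d+4)$. With
\eqref{eq:params}, this gives
\[
\frac{4D}{\eta T}=\frac{A_1D}{\sqrt T},\qquad
\beta^2\le\frac{N^2L^2}{4T},\qquad
\kappa\le\frac{2\sqrt{(d+4)L}}{\sigma\sqrt{MQT}}
+\frac{8NL}{\delta^2\sigma^2MQT}.
\]

(a) If $T\ge T_0$, each of the two terms bounding $\kappa$ is at most $1/(4MQ)$.
Theorem~\ref{thm:general} therefore applies, and
\[
2\kappa V\le\frac{A_0}{\sqrt T}+\frac{16NLV}{\delta^2\sigma^2MQT},\qquad
2(1+\kappa)\beta^2\le\Big(1+\frac1{2MQ}\Big)\frac{N^2L^2}{2T}.
\]
Adding the three terms of \eqref{eq:main} gives \eqref{eq:rate}.

(b) If also $T\ge(B/A_0)^2$, then $B/T\le A_0/\sqrt T$. Since $D\ge0$,
\eqref{eq:rate} gives $G^2\le2(A_0+A_1D)/\sqrt T$.

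(c) By \eqref{eq:oldstep} and $MQ\ge1$, the second term in the definition of
$\kappa$ is at most $L\eta/2$. Hence $\kappa\le2(d+4)L\eta\le1/(8MQ)\le\frac18$.
Theorem~\ref{thm:general} applies, with $2\kappa V\le A_0/\sqrt T$ and
$2(1+\kappa)\beta^2\le N^2L^2/T$.
\end{proof}

\renewcommand{\refname}{REFERENCES}
\begin{thebibliography}{99}

\bibitem{seide}
F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu.
1-bit stochastic gradient descent and its application to data-parallel distributed
training of speech DNNs. In \emph{Interspeech}, 2014.

\bibitem{karimireddy}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi.
Error feedback fixes SignSGD and other gradient compression schemes.
In \emph{ICML}, 2019. arXiv:1901.09847.

\bibitem{ksh}
E.~C. Kaya, M.~B. Sahin, and A.~Hashemi.
Communication-efficient zeroth-order distributed online optimization: Algorithm,
theory, and applications. arXiv:2306.05655, 2023.

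\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan.
Perturbed iterate analysis for asynchronous stochastic optimization.
\emph{SIAM Journal on Optimization}, 27(4), 2017.

\bibitem{memory}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi.
Sparsified SGD with memory. In \emph{NeurIPS}, 2018.

\bibitem{framework}
S.~U. Stich and S.~P. Karimireddy.
The error-feedback framework: Better rates for SGD with delayed gradients and
compressed updates. arXiv:1909.05350, 2019.

\bibitem{stich}
S.~U. Stich.
On communication compression for distributed optimization on heterogeneous data.
arXiv:2009.02388, 2020.

\bibitem{tight}
D.~Berg Thomsen, A.~Taylor, and A.~Dieuleveut.
A tight theory of error feedback algorithms in distributed optimization.
arXiv:2605.31594, 2026.

\bibitem{ns}
Y.~Nesterov and V.~Spokoiny.
Random gradient-free minimization of convex functions.
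\emph{Foundations of Computational Mathematics}, 17(2), 2017.

\bibitem{gl}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization}, 23(4), 2013.

\bibitem{berahas}
A.~S. Berahas, L.~Cao, K.~Choromanski, and K.~Scheinberg.
A theoretical and empirical comparison of gradient approximations in
derivative-free optimization.
\emph{Foundations of Computational Mathematics}, 22, 2022.

\bibitem{biased}
A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem{yi}
X.~Yi, S.~Zhang, T.~Yang, and K.~H. Johansson.
Zeroth-order algorithms for stochastic distributed nonconvex optimization.
arXiv:2106.02958, 2021.

\bibitem{wang}
H.~Wang, X.~Yi, Y.~Hong, and M.~Liwang.
Heterogeneous distributed zeroth-order nonconvex optimization with communication
compression. arXiv:2602.08659, 2026.

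\bibitem{yang}
S.~Yang, D.-Y. Li, and L.~Zhang.
Distributed online convex optimization with compressed communication: Optimal
regret and applications. arXiv:2604.09276, 2026.

\bibitem{robert}
G.~Robert and G.~Bianchin.
Direct search methods for online nonconvex optimization under inexact bandit
feedback. arXiv:2608.08979, 2026.

\bibitem{nos}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi.
Achieving geometric convergence for distributed optimization over time-varying
graphs. arXiv:1607.03218, 2016.

\end{thebibliography}
\end{document}
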